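\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{flushleft}
{\LARGE A short proof of the mean-field equations for Gaussian recurrent networks with low-rank structure}

\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Summary}

Mastrogiuseppe and Ostojic described networks of $N$ rate units, coupled by a Gaussian random matrix plus a low-rank matrix, through mean-field equations derived from a decorrelation hypothesis. We give a short proof of these equations on finite time intervals, for any strength of the random coupling. We assume a bounded transfer function with two bounded derivatives, a fixed rank, and connectivity vectors of bounded mean square. The structure, inputs and initial state must be independent of the random matrix. The error in population averages is of order $N^{-1/2}$. The proof rests on one observation: the derivative of the activity with respect to one row of the connectivity is an integral of rank-one matrices, and so has bounded trace. It needs no added noise, time discretization or auxiliary network. For constant inputs, the static and chaotic equations follow whenever the mean-field solution becomes stationary. A separate argument shows that, with high probability, every fixed point of the finite network that meets the bulk stability criterion solves the static equations up to an error of order $\sqrt{\log N/N}$.

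\section*{Introduction}

How the connectivity of a recurrent network shapes its activity is a basic question in theoretical neuroscience. \citet{MO} answered it for networks that combine random and low-rank connectivity. Their main result is a dynamical mean-field (DMF) description, extending that of \citet{SCS}: the units behave as independent Gaussian processes with a common covariance, and their means lie along the right-connectivity vectors and the inputs. The derivation supposes that the activity of a unit is independent of its outgoing weights, and then checks that this is self-consistent. Justifying that step is the mathematical difficulty, because the activity is a function of those weights.

Rigorous proofs of DMF limits have mainly taken two routes. The first drives every unit with its own Brownian noise, which allows a change of measure on paths. It leads to large deviation principles \citep{BAG,CT}; see \citet{Ta} for a survey and for non-Gaussian couplings. In this setting, \citet{AH} obtained the rate $N^{-1/2}$ for asymmetric Langevin dynamics by combining filtering theory, Malliavin calculus and concentration. The second route applies without noise. It works with discrete time steps and proceeds by induction, using the Gaussian conditioning of \citet{Bolthausen} or the state evolution that follows from it \citep{CCM,Gerbelot}. A flow is then recovered by sending the step size to zero. Recent alternatives for discrete iterations use leave-one-out or cavity arguments \citep{BHX,Han,Dandi}, an explicit coupling \citep{Reeves}, or a Gaussian comparison \citep{Bosch}.

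Here we work directly with the noiseless differential equation. We differentiate it once with respect to the connectivity, and insert the result into standard Gaussian inequalities. The device that turns a derivative bound into a Gaussian approximation is due to \citet{BZ21,BZ23}, who used it in high-dimensional regression. Our contribution is to notice that in a recurrent network the required bound can be read off the variation-of-constants formula, and that the same formula gives self-averaging. The DMF description on finite time intervals then follows in three short steps.

\section*{Results}

We consider the network
\begin{equation}\label{eq:net}
\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i(t),\qquad J=g\chi+P,\qquad P_{ij}=\frac{m_i\cdot n_j}{N}.
\end{equation}
The $\chi_{ij}$ are independent centered Gaussian variables of variance $1/N$. The vectors $m_i,n_i\in\R^r$ collect the $i$th entries of the $r$ right- and left-connectivity vectors. We write $\E$ for expectation and $\langle a_i\rangle=N^{-1}\sum_i a_i$ for a population average. Throughout, $\phi$ is $C^2$ and, for some $B\ge1$,
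\begin{equation}\label{eq:hyp}
|\phi|,\ |\phi'|,\ |\phi''|\le B,\qquad 0\le g\le B,\qquad \langle|m_i|^2\rangle,\ \langle|n_i|^2\rangle\le B^2 .
\end{equation}
This includes $\phi=\tanh$ and its shifted and rescaled versions. The $m_i$, $n_i$, $x_i(0)$ and the locally integrable inputs $I_i$ are deterministic and otherwise arbitrary. If they are random and independent of $\chi$, the results apply conditionally on them.

\citet{MO} do not phrase their result as a theorem. The statements below make precise their DMF description (Eqs.~3, 4, 12--19 and 27 of the arXiv version), together with its transient and chaotic forms.

\subsection*{Gaussian activity organized by the low-rank structure}

A tilde denotes low-pass filtering in each time variable:
\[
\tilde f(t)=\int_0^t e^{-(t-u)}f(u)\dd u,\qquad
\tilde C(t,s)=\int_0^t\!\!\int_0^s e^{-(t-u)-(s-u')}C(u,u')\dd u'\dd u .
\]
An \emph{order parameter} is a pair $\theta=(\kappa,C)$, where $\kappa$ is a continuous $\R^r$-valued function of time and $C$ is a continuous, symmetric, positive semidefinite kernel. To it we associate independent Gaussian processes $X^\theta_1,\dots,X^\theta_N$ with means and common covariance
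\begin{equation}\label{eq:X}
\mu_i(t)=e^{-t}x_i(0)+m_i\cdot\tilde\kappa(t)+\tilde I_i(t),\qquad \Delta(t,s)=g^2\tilde C(t,s).
\end{equation}
The DMF equations are
\begin{equation}\label{eq:dmf}
\kappa(t)=\big\langle n_i\,\E\phi(X_i^\theta(t))\big\rangle,\qquad
C(t,s)=\big\langle \E\,\phi(X_i^\theta(t))\,\phi(X_i^\theta(s))\big\rangle .
\end{equation}
A \emph{test function} is a $C^2$ function whose first and second partial derivatives are bounded by $1$. The function itself need not be bounded.

\begin{theorem}\label{thm:main}
Under Eq.~\ref{eq:hyp}, the DMF equations have a unique solution $\theta$ on $[0,\infty)$. Write $X_i=X_i^\theta$. For every $T>0$ and $p\ge1$ there is a constant $K=K(B,r,T,p)$ such that the following hold for all $N$, all times $t,s,t_1,\dots,t_p\in[0,T]$ and all test functions $F$ on $\R^p$.

\smallskip\noindent
\textup{(a) Single units.} Let $S$ be a nonempty set of at most $p$ units and put $\varepsilon_S=(1+\max_{i\in S}|m_i|)/\sqrt N$. For all $i,j,i_1,\dots,i_p\in S$, repetitions allowed,
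\begin{align}
\big|\E F\big(x_{i_1}(t_1),\dots,x_{i_p}(t_p)\big)-\E F\big(X_{i_1}(t_1),\dots,X_{i_p}(t_p)\big)\big|&\le K\varepsilon_S,\label{eq:law}\\
\big|\Cov\big(x_i(t),x_j(s)\big)-\delta_{ij}\Delta(t,s)\big|&\le K\varepsilon_S .\label{eq:cov}
\end{align}
\textup{(b) Population averages.} For deterministic weights with $\langle w_i^2\rangle\le1$,
\begin{equation}\label{eq:pop}
\Big\|\big\langle w_iF\big(x_i(t_1),\dots,x_i(t_p)\big)\big\rangle-\big\langle w_i\,\E F\big(X_i(t_1),\dots,X_i(t_p)\big)\big\rangle\Big\|_{L^2}\le \frac K{\sqrt N}.
\end{equation}
\end{theorem}

Part (a) says that any fixed group of units with bounded $m_i$ is asymptotically independent and Gaussian. With $F(y)=y$ it gives $\langle(\E x_i(t)-\mu_i(t))^2\rangle\le K/N$. Thus, apart from the decaying initial condition, the mean response to an input of fixed direction lies in the space spanned by that direction and the $r$ right-connectivity vectors, up to this error. Part (b) covers the overlaps, the rate auto-correlation and linear readouts in a single realization of the network. It proves the $1/\sqrt N$ bound on the readout error that \citet{MO} observed in simulations.

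\subsection*{Static and chaotic states}

The equilibrium equations of \citet{MO} describe the stationary regime of the infinite network. They follow from Eq.~\ref{eq:dmf} by letting $t\to\infty$.

\begin{corollary}
Assume Eq.~\ref{eq:hyp} and constant inputs.

\smallskip\noindent
\textup{(a)} Suppose that the empirical law of $(m_i,n_i,I_i,x_i(0))$ converges weakly as $N\to\infty$, with $g,\phi,r,B$ fixed. Then $\theta$ converges, uniformly on bounded time intervals, to the unique solution of Eq.~\ref{eq:dmf} in which $\langle\cdot\rangle$ is the average over the limit law.

\smallskip\noindent
\textup{(b)} For a finite or a limiting population, suppose that the DMF solution becomes stationary: $\kappa(t)\to\kappa_*$ and $C(t,t+\tau)\to C_*(\tau)$ for every $\tau$, as $t\to\infty$. Then $\mu_i(t)\to\mu_i^*$ and $\Delta(t,t+\tau)\to\Delta_*(\tau)$, where
\begin{equation}\label{eq:stat}
\begin{gathered}
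\mu^*_i=m_i\cdot\kappa_*+I_i,\qquad \kappa_*=\big\langle n_i\,\E\phi(\mu^*_i+\xi_0)\big\rangle,\\
\ddot\Delta_*(\tau)=\Delta_*(\tau)-g^2\big\langle\E\,\phi(\mu^*_i+\xi_0)\,\phi(\mu^*_i+\xi_\tau)\big\rangle,
\end{gathered}
\end{equation}
and $\xi$ is a centered stationary Gaussian process with covariance $\Delta_*$. If $C_*$ is constant, then $\Delta_*$ equals a constant $\sigma^2$ and, with $Z$ standard normal,
\begin{equation}\label{eq:static}
\kappa_*=\big\langle n_i\,\E\phi(m_i\cdot\kappa_*+I_i+\sigma Z)\big\rangle,\qquad
\sigma^2=g^2\big\langle\E\phi^2(m_i\cdot\kappa_*+I_i+\sigma Z)\big\rangle .
\end{equation}
\end{corollary}

Eq.~\ref{eq:stat} governs the chaotic states. Eq.~\ref{eq:static} is the system of $r+1$ equations for static states, and $\sigma^2$ is the individual variance called $\Delta_0^I$ by \citet{MO}. If $(m_i,n_i,I_i)$ is jointly Gaussian across the population, then $Y=\mu_i^*+\sigma Z$ is Gaussian too. Integration by parts turns the first equation into its geometric form, $\kappa_*=\langle n_i\rangle\,\E\phi(Y)+\Cov(n_i,\mu_i^*)\,\E\phi'(Y)$.

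\subsection*{Fixed points of finite networks}

The results so far prove the DMF description in the order of limits in which it was derived, with $N\to\infty$ first. As a complement, we show that the static equations also hold for exact fixed points at finite $N$, with no stationarity hypothesis. For $x\in\R^N$ put
\[
\kappa_x=\langle n_i\phi(x_i)\rangle,\qquad \sigma_x=g\langle\phi(x_i)^2\rangle^{1/2},\qquad \varrho_x=g\langle\phi'(x_i)^2\rangle^{1/2}.
\]
The number $\varrho_x$ is the expression of \citet{MO} for the radius of the bulk of the stability spectrum. We call $\varrho_x\le1$ the \emph{bulk stability criterion}.

\begin{theorem}\label{thm:fp}
Assume Eq.~\ref{eq:hyp}, constant inputs and $N\ge2$. Fix a $1$-Lipschitz function $f:\R\to[-1,1]$ and deterministic weights with $\langle w_i^2\rangle\le1$. There is $K=K(B,r)$ such that, with probability at least $1-K/N$, every fixed point $x$ of Eq.~\ref{eq:net} with $\varrho_x\le1$ satisfies
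\begin{equation}\label{eq:fp}
\big|\langle w_if(x_i)\rangle-\big\langle w_i\,\E_Z f(m_i\cdot\kappa_x+I_i+\sigma_xZ)\big\rangle\big|\le K\sqrt{\log N/N}.
\end{equation}
\end{theorem}

Taking $f$ proportional to $\phi$ or $\phi^2$ shows that $(\kappa_x,\sigma_x)$ solves Eq.~\ref{eq:static} up to an error of this order. A fixed point always exists by Brouwer's theorem. For $\phi=\tanh$ and $g\le1$ the criterion holds automatically, so the theorem covers all fixed points, including those of bistable networks. At larger $g$ some restriction is to be expected, since the unstable fixed points of chaotic networks are predicted to be non-Gaussian \citep{Stubenrauch}.

\section*{Discussion}

The decorrelation hypothesis can be replaced by a precise statement. Averaging the vector of firing rates over the incoming weights of a few units changes the input to those units by only $O(N^{-1/2})$, and after this averaging the input is conditionally Gaussian. All the estimates are pointwise in time, and no covariance is ever inverted. This is why the proof of Theorem~\ref{thm:main} needs neither noise nor a time grid, and why the rate requires no additional work.

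Besides the inequality of \citet{BZ23}, several ideas have precedents. \citet{Chatterjee} used Gaussian integration by parts to identify local fields in spin glasses. \citet{AH} use concentration in the disorder, and they also show that a trace correction is small, although for a derivative with respect to the Brownian noise. Solving DMF equations by iteration is standard \citep{BAG,FTC}. The proof of Theorem~\ref{thm:fp} adapts the method of \citet{Tb}, who combined the Kac--Rice formula with the second moment of the determinant to count equilibria in networks without structure or inputs.

Several of the works cited in the Introduction treat features absent from Eq.~\ref{eq:net}, such as non-Gaussian weights or the action of a matrix together with its transpose. We make no claim about those settings. The constant in Theorem~\ref{thm:main} grows with $T$. We do not prove that DMF solutions always become stationary, or that every solution of Eq.~\ref{eq:static} corresponds to a fixed point. The stability analysis and the task implementations of \citet{MO} are applications of the DMF description, and are not revisited here.

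\section*{Method Details}

\subsection*{Notation and Gaussian tools}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The constant $K$ may change from line to line and depends only on $B,r,T,p$. We use four standard facts, in which $z$ is a standard Gaussian vector.

\paragraph{Poincar\'e inequality.} For square-integrable $f\in C^1$, $\Var f(z)\le\E|\nabla f(z)|^2$ \citep[Theorem~3.20]{BLM}.

\paragraph{Second-order Stein formula.} Let $v:\R^N\to\R^N$ be $C^1$, with $v(z)$ and its Jacobian $Dv(z)$ square integrable. Then \citep{Stein,BZ21}
\begin{equation}\label{eq:stein}
\E\big(z\cdot v-\tr Dv\big)^2=\E|v|^2+\E\tr(Dv\,Dv)\le\E|v|^2+\E\|Dv\|_\HS^2 .
\end{equation}
This is integration by parts done twice. For smooth compactly supported $v$, the quantity $\delta v=z\cdot v-\tr Dv$ satisfies $\E[f\,\delta v]=\E[v\cdot\nabla f]$ and $\partial_j\delta v=v_j+\delta(\partial_jv)$. Taking $f=\delta v$ gives the identity, which extends by density.

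\paragraph{Gaussian interpolation.} Let $Y,Y'$ be Gaussian vectors, possibly degenerate, with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$. For a test function $F$,
\begin{equation}\label{eq:interp}
|\E F(Y)-\E F(Y')|\le\sum_a|\mu_a-\mu'_a|+\frac12\sum_{a,b}|\Sigma_{ab}-\Sigma'_{ab}| .
\end{equation}
To see this, equalize the means, take $Y$ and $Y'$ independent, differentiate $\E F(\mu+\sqrt u\,(Y-\mu)+\sqrt{1-u}\,(Y'-\mu))$ in $u$, and integrate by parts.

\paragraph{Norm of the random matrix.} For $u\ge0$, $\mathbb P(\|\chi\|>2+u)\le e^{-Nu^2/2}$ \citep[Theorem~II.13]{DS}.

\subsection*{Overview of the proof of Theorem~\ref{thm:main}}

The empirical order parameter of the network is
\[
\hat\kappa(t)=\langle n_i\phi(x_i(t))\rangle,\qquad \hat C(t,s)=\langle\phi(x_i(t))\phi(x_i(s))\rangle .
\]
Its expectation $\bar\theta=(\bar\kappa,\bar C)$ is an order parameter, by dominated convergence. We first show that $(\hat\kappa,\hat C)$ stays close to $\bar\theta$. We then show that single units are close in law to the processes $X_i^{\bar\theta}$. Averaging over the population shows that $\bar\theta$ nearly solves the DMF equations, and Gr\"onwall's lemma concludes.

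\subsection*{Details of the proof}

\subsubsection*{Response to a change of connectivity}

Let $z_i$ be the $i$th row of $\sqrt N\chi$, so that the $z_i$ are independent standard Gaussian vectors. Let $D_i$ denote the Jacobian with respect to $z_i$, and write $\phi_t$ for the vector with entries $\phi(x_j(t))$.

Eq.~\ref{eq:net} has a globally Lipschitz vector field, and its unique solution is $C^1$ in $\chi$. Let $R(t,u)$ be the propagator of the linearized equation $\dot y=-y+J\diag(\phi'(x(t)))\,y$. Since $\|P\|\le\|P\|_\HS\le B^2$, for $0\le u\le t\le T$ we have
\[
\|R(t,u)\|\le L:=\exp\big(BT(g\|\chi\|+B^2)\big).
\]
The tail bound on $\|\chi\|$ gives $\E L^2\le K$. The row $z_i$ enters only the equation of unit $i$, through the term $g\,z_i\cdot\phi_t/\sqrt N$. With $e_i$ the $i$th basis vector, variation of constants therefore gives
\begin{equation}\label{eq:key}
D_ix(t)=\frac g{\sqrt N}\int_0^t R(t,u)\,e_i\,\phi_u^{\mathsf T}\dd u .
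\end{equation}
We draw two consequences, both using $|\phi_u|\le B\sqrt N$.

First, $D_i\phi_t=\diag(\phi'(x(t)))\,D_ix(t)$ is an integral of matrices of rank at most one and norm at most $KL$. The trace and the Hilbert--Schmidt norm of such a matrix are bounded by its norm. Hence
\begin{equation}\label{eq:trace}
|\tr D_i\phi_t|+\|D_i\phi_t\|_\HS\le KL .
\end{equation}

Second, for $b\in\R^N$, the matrix with rows $b^{\mathsf T}D_ix(t)$ is $gN^{-1/2}\int_0^tR(t,u)^{\mathsf T}b\,\phi_u^{\mathsf T}\dd u$. Its Hilbert--Schmidt norm is at most $KL|b|$. Now let $Q=\langle w_iF(x_i(t_1),\dots,x_i(t_p))\rangle$, as in part (b). The gradient of $Q$ with respect to each vector $x(t_a)$ has norm at most $|w|/N\le N^{-1/2}$. By the chain rule, its gradient with respect to $(z_1,\dots,z_N)$ has norm at most $KL/\sqrt N$. The Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\Var Q\le K/N .
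\end{equation}
In particular, $\|\hat\kappa(t)-\bar\kappa(t)\|_{L^2}$ and $\|\hat C(t,s)-\bar C(t,s)\|_{L^2}$ are at most $K/\sqrt N$.

\subsubsection*{Single-unit equations}

Fix $S$ as in part (a). Let $\psi_t$ be the average of $\phi_t$ over the rows $(z_i)_{i\in S}$, with the other rows held fixed, and put $v_t=\phi_t-\psi_t$. Apply the Poincar\'e inequality in the rows of $S$ to each coordinate of $\phi_t$, and sum over the coordinates. By Eq.~\ref{eq:trace},
\begin{equation}\label{eq:v}
\E|v_t|^2\le\sum_{i\in S}\E\|D_i\phi_t\|_\HS^2\le K .
\end{equation}
For $i\in S$, the vector $\psi_t$ does not depend on $z_i$, so $D_iv_t=D_i\phi_t$. Apply Eq.~\ref{eq:stein} in the variable $z_i$ and average over the other rows. By Eqs.~\ref{eq:trace} and \ref{eq:v},
\begin{equation}\label{eq:decor}
\E(z_i\cdot v_t)^2\le2\,\E(\tr D_i\phi_t)^2+2\,\E|v_t|^2+2\,\E\|D_i\phi_t\|_\HS^2\le K .
\end{equation}
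This estimate replaces the decorrelation hypothesis. It shows that the second term in the decomposition
\[
g\sum_j\chi_{ij}\phi(x_j(t))=\zeta_i(t)+\frac{g}{\sqrt N}\,z_i\cdot v_t,\qquad \zeta_i(t):=\frac{g}{\sqrt N}\,z_i\cdot\psi_t,
\]
is at most $K/\sqrt N$ in $L^2$. The structured input to unit $i$ is $m_i\cdot\hat\kappa(t)$, which differs from $m_i\cdot\bar\kappa(t)$ by at most $K|m_i|/\sqrt N$ in $L^2$. Let $\bar\mu_i$ and $\bar\Delta$ be given by Eq.~\ref{eq:X} for $\bar\theta$. Integrating Eq.~\ref{eq:net} and using Minkowski's inequality, we obtain
\begin{equation}\label{eq:unit}
\big\|x_i(t)-\bar\mu_i(t)-\tilde\zeta_i(t)\big\|_{L^2}\le K\varepsilon_S\qquad(i\in S).
\end{equation}

Given the rows outside $S$, the vectors $\psi_t$ are fixed. The processes $\tilde\zeta_i$, $i\in S$, are then independent, centered and Gaussian, with covariance $g^2\tilde C_S$, where $C_S(t,s)=\psi_t\cdot\psi_s/N$. The entries of $\phi_t$ and $\psi_t$ are bounded by $B$, so
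\[
|C_S(t,s)-\hat C(t,s)|\le B\,(|v_t|+|v_s|)/\sqrt N .
\]
Eqs.~\ref{eq:var} and \ref{eq:v} give $\E|C_S(t,s)-\bar C(t,s)|\le K/\sqrt N$, and therefore
\begin{equation}\label{eq:CS}
\E\big|g^2\tilde C_S(t,s)-\bar\Delta(t,s)\big|\le K/\sqrt N .
\end{equation}

Since $F$ is Lipschitz, Eq.~\ref{eq:unit} lets us replace $x_i$ by $\bar\mu_i+\tilde\zeta_i$ inside $\E F$. Then apply Eq.~\ref{eq:interp} conditionally on the rows outside $S$, and average using Eq.~\ref{eq:CS}. This proves Eq.~\ref{eq:law} with $X^{\bar\theta}$ in place of $X$. Eqs.~\ref{eq:unit} and \ref{eq:CS} also give Eq.~\ref{eq:cov} with $\bar\Delta$ in place of $\Delta$, by Cauchy--Schwarz, because $\|\tilde\zeta_i(t)\|_{L^2}\le K$ and $\varepsilon_S\le1+B$.

\subsubsection*{Population-averaged equations}

It remains to compare $\bar\theta$ with the DMF solution. Let $\T\theta$ be the pair of right-hand sides in Eq.~\ref{eq:dmf}. It is again an order parameter. Put
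\[
d_t(\theta,\theta')=\sup_{u\le t}|\kappa(u)-\kappa'(u)|+\sup_{u,u'\le t}|C(u,u')-C'(u,u')| .
\]
The order parameters on $[0,T]$ form a complete metric space under $d_T$. For $u,u'\le t$, Eq.~\ref{eq:X} gives
\begin{equation}\label{eq:lip}
\begin{aligned}
|\mu_i(u)-\mu'_i(u)|&\le|m_i|\int_0^td_a(\theta,\theta')\dd a,\\
|\Delta(u,u')-\Delta'(u,u')|&\le g^2\int_0^t\!\!\int_0^t d_{\max(a,b)}(\theta,\theta')\dd a\dd b\le2g^2T\int_0^td_a(\theta,\theta')\dd a .
\end{aligned}
\end{equation}
The functions $\phi(y)$ and $\phi(y)\phi(y')$ are test functions up to a factor $B^2$, and $\langle(1+|n_i|)(1+|m_i|)\rangle\le(1+B)^2$. Hence Eq.~\ref{eq:interp} yields
\begin{equation}\label{eq:volterra}
d_t(\T\theta,\T\theta')\le K\int_0^td_a(\theta,\theta')\dd a .
\end{equation}
The $k$th iterate of $\T$ thus has Lipschitz constant at most $(KT)^k/k!$, and $\T$ has a unique fixed point $\theta$. By uniqueness, the fixed points for different $T$ agree where both are defined.

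Now take $S=\{i\}$ and the same two test functions in the single-unit estimate already proved for $X^{\bar\theta}$. Averaging over $i$, with weights $n_i$ and $1$ respectively, gives $d_T(\bar\theta,\T\bar\theta)\le K/\sqrt N$. Therefore
\[
d_t(\bar\theta,\theta)\le \frac K{\sqrt N}+K\int_0^td_a(\bar\theta,\theta)\dd a ,
\]
and Gr\"onwall's lemma gives $d_T(\bar\theta,\theta)\le K/\sqrt N$. By Eqs.~\ref{eq:interp} and \ref{eq:lip}, replacing $\bar\theta$ by $\theta$ in the single-unit estimates costs at most $K\varepsilon_S$. This proves part (a). In part (b), the bias is at most $K\langle|w_i|(1+|m_i|)\rangle/\sqrt N\le K/\sqrt N$ by part (a), and the variance is bounded by Eq.~\ref{eq:var}. Theorem~\ref{thm:main} is proved. \qed

\subsection*{Stationary solutions: proof of the Corollary}

(a) The limit law inherits the moment bounds in Eq.~\ref{eq:hyp}. The corresponding map $\T_\infty$ therefore satisfies Eq.~\ref{eq:volterra} and has a unique fixed point $\theta_\infty$. The quantities averaged in $\T\theta_\infty$ are jointly continuous in the times and in $(m_i,n_i,I_i,x_i(0))$. They are bounded by $K(1+|n_i|)$, which is uniformly integrable. Weak convergence thus gives $d_T(\T\theta_\infty,\theta_\infty)\to0$. By Gr\"onwall's lemma, $d_T(\theta,\theta_\infty)\le K\,d_T(\T\theta_\infty,\theta_\infty)\to0$.

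(b) Both $|\kappa|$ and $|C|$ are bounded by $B^2$. Dominated convergence in Eq.~\ref{eq:X} gives $\mu_i(t)\to\mu_i^*$ and
\[
\Delta(t,t+\tau)\to g^2\int_0^\infty\!\!\int_0^\infty e^{-a-b}\,C_*(\tau+a-b)\dd a\dd b=\frac{g^2}2\int_\R e^{-|\tau-u|}C_*(u)\dd u=:\Delta_*(\tau).
\]
The function $\Delta_*$ is continuous, and it is positive semidefinite as a limit of covariances. Letting $t\to\infty$ in Eq.~\ref{eq:dmf} gives the equation for $\kappa_*$, and also $C_*(\tau)=\langle\E\,\phi(\mu_i^*+\xi_0)\phi(\mu_i^*+\xi_\tau)\rangle$. In particular $C_*$ is continuous. Since $\frac12e^{-|\tau|}$ is the Green function of $1-\partial_\tau^2$, we obtain $\Delta_*-\ddot\Delta_*=g^2C_*$, which completes Eq.~\ref{eq:stat}. If $C_*$ is constant, then $\Delta_*\equiv g^2C_*(0)$, which gives Eq.~\ref{eq:static}. \qed

\subsection*{Fixed points: proof of Theorem~\ref{thm:fp}}

This argument is independent of the preceding ones, and here $K$ depends only on $B$ and $r$. Let $q_{\kappa,\sigma}$ be the density of a vector with independent coordinates $m_i\cdot\kappa+I_i+\sigma Z_i$, where the $Z_i$ are standard normal. Put
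\[
G(\kappa,\sigma)=\langle w_i\,\E f(m_i\cdot\kappa+I_i+\sigma Z)\rangle,\qquad (h_x)_i=x_i-m_i\cdot\kappa_x-I_i .
\]
The function $G$ is $K$-Lipschitz. The fixed points are the zeros of the Gaussian field $V(x)=h_x-g\chi\phi(x)$.

\paragraph{Counting exceptional fixed points.}
With probability at least $1-e^{-N/2}$ we have $\|\chi\|\le3$. Every fixed point then satisfies $|h_x|\le3\sqrt N\sigma_x$, so the left-hand side of Eq.~\ref{eq:fp} is at most $4\sigma_x$. This settles the fixed points with $\sigma_x\le N^{-1/2}$. Let $\epsilon=K_0\sqrt{\log N/N}$, with $K_0$ large depending on $B$ and $r$. It suffices to show that, with probability at least $1-K/N$, the field $V$ has no zero in the deterministic set
\[
A=\big\{x:\ \sigma_x>N^{-1/2},\ \ |h_x|\le3\sqrt N\sigma_x,\ \ \varrho_x\le1,\ \ |\langle w_if(x_i)\rangle-G(\kappa_x,\sigma_x)|>2\epsilon\big\}.
\]

We use the Kac--Rice formula \citep[Theorem~6.2 and Proposition~6.5]{AW}. It applies to any $\R^N$-valued Gaussian field $V$ on an open subset of $\R^N$ that has $C^2$ paths and a covariance matrix bounded below by a positive multiple of the identity. It states that the expected number of zeros in a Borel subset is the integral, over that subset, of $\E[\,|\det DV(x)|\mid V(x)=0]$ times the density of $V(x)$ at $0$. Here $V(x)$ has mean $h_x$ and covariance $\sigma_x^2\,\mathrm{Id}$, so the hypotheses hold on $\{\sigma_x>N^{-1/2}\}$, and
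\begin{equation}\label{eq:KR}
\E\,\#\{x\in A:V(x)=0\}=\int_A\E\big[\,|\det DV(x)|\ \big|\ V(x)=0\big]\,q_{\kappa_x,\sigma_x}(x)\dd x .
\end{equation}

\paragraph{The determinant.}
Fix $x\in A$. Write $\phi=\phi(x)$ and $\Lambda=\diag(\phi'(x_i))$, and let $\Pi$ be the orthogonal projection onto $\phi^\perp$. Conditioning on $V(x)=0$ fixes $g\chi\phi=h_x$ and leaves the law of $\chi\Pi$ unchanged. Thus $DV(x)=M-W$, with
\[
M=\mathrm{Id}-\big(P+h_x\phi^{\mathsf T}/|\phi|^2\big)\Lambda,\qquad W=g\chi\Pi\Lambda .
\]
Since $|h_x|/|\phi|\le3g$, the deterministic matrix $M$ differs from the identity by a matrix of rank at most $r+1$ and norm at most $K$. So at most $r+1$ of its singular values exceed $1$, and any product of singular values with distinct indices is at most $K$.

The rows of $W$ are independent centered Gaussian vectors whose common covariance has trace at most $\varrho_x^2\le1$. After conjugating $M-W$ by an orthogonal matrix, we may assume that the entries of $W$ are independent, with variance $s_j$ in column $j$ and $\sum_js_j\le1$. Expand $\det(M-W)$ into monomials in these entries. Distinct monomials are orthogonal. For a set $U$ of $k$ rows and a set $U'$ of $k$ columns there are $k!$ monomials, each multiplied, up to sign, by the complementary minor of $M$. Hence
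\[
\E\det(M-W)^2=\sum_{k=0}^Nk!\sum_{|U'|=k}\Big(\prod_{j\in U'}s_j\Big)\sum_{|U|=k}\big(\det M_{U^c,U'^c}\big)^2\le K\sum_{k=0}^N\Big(\sum_js_j\Big)^k\le K(N+1).
\]
Here we used the Cauchy--Binet formula: the sum over $U$ is the Gram determinant of $N-k$ columns of $M$, which is at most the product of the $N-k$ largest squared singular values. The conditional expectation in Eq.~\ref{eq:KR} is therefore at most $K\sqrt N$.

\paragraph{The integral.}
For $x\in A$, round each coordinate of $(\kappa_x,\sigma_x)$ up to a multiple of $N^{-2}$, and call the result $(\kappa,\sigma)$. Since $|\kappa_x|,\sigma_x\le B^2$, at most $KN^{2r+2}$ values occur. The rounding moves the mean of the Gaussian density by a distance $\eta\le KN^{-3/2}$, and $1\le\sigma/\sigma_x\le1+N^{-3/2}$. Therefore
\[
\frac{q_{\kappa_x,\sigma_x}(x)}{q_{\kappa,\sigma}(x)}\le(1+N^{-3/2})^N\exp\Big(\frac{2|h_x|\eta+\eta^2}{2\sigma_x^2}\Big)\le K .
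\]
The rounding changes $G$ by at most $KN^{-2}\le\epsilon$, so $x$ lies in the set $\{y:|\langle w_if(y_i)\rangle-G(\kappa,\sigma)|>\epsilon\}$. Under $q_{\kappa,\sigma}$ the coordinates are independent, and Hoeffding's inequality bounds the probability of this set by $2e^{-N\epsilon^2/2}$. Summing over the rounded values, we find that Eq.~\ref{eq:KR} is at most $KN^{2r+5/2}e^{-N\epsilon^2/2}$. This is at most $K/N$ when $K_0$ is large, and Markov's inequality concludes the proof. \qed

\end{document}
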